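\documentclass[a4paper,11pt]{article}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}

\title{On the Polynomial-Factor Inapproximability of Robust PCA and $\ell_1$-Norm Low-Rank Matrix Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank matrix approximation in the component-wise $\ell_1$-norm ($\ell_1$-LRA) is a standard model for data containing outliers. Gillis and Vavasis showed that solving it exactly is NP-hard. The strongest inapproximability result we are aware of excludes a factor $2^{\log^{1-\epsilon} n}$ for $n\times n$ matrices, assuming that NP has no randomized quasipolynomial-time algorithms. In this paper, we show that $\ell_1$-LRA is NP-hard to approximate within a polynomial factor, namely $n^{1/129}$. Under randomized polynomial-time reductions, we raise the factor to $n^{1/2-\epsilon}$. More generally, we obtain the factor $n^{1-p/2-\epsilon}$ for the sum of the $p$th powers of the errors, for every $0\le p<2$. This gives $n^{1-\epsilon}$ for robust PCA in its $\ell_0$ form, that is, for matrix rigidity over the reals. It also shows that the worst-case error bound of the truncated singular value decomposition is essentially unimprovable for low-rank matrices with a corrupted diagonal. Our reductions start from ONE-IN-THREE SAT and do not use the PCP theorem.
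\end{abstract}

\section{Introduction}

Replacing a data matrix by a nearby matrix of small rank is one of the basic operations of data analysis, and its difficulty depends on how the error is measured. Given a real matrix $M$, a rank $r$ and an exponent $p\geq 0$, the problem $\ell_p$-LRA is
\begin{equation}\label{lra}
\min_{X}\quad \|M-X\|_p^p=\sum_{i,j}|M_{ij}-X_{ij}|^p \quad\text{ such that }\quad \rank(X)\le r .
\end{equation}
For $p=0$, the symbol $\|E\|_p^p$ stands for the number of nonzero entries of $E$. Approximation factors always refer to the objective function of~\eqref{lra}. Permuting columns and appending zero rows or columns do not change the optimal value, so we may take $M$ to be $n\times n$.

The case $p=2$ is solved by the truncated singular value decomposition (SVD). Smaller exponents are preferred when some entries are grossly corrupted. The case $p=0$ is the combinatorial form of robust principal component analysis (PCA)~\cite{CLMW}, and its optimal value is the rigidity of $M$ in the sense of Valiant~\cite{Val}. The case $p=1$ is its usual continuous surrogate. Gillis and Vavasis~\cite{GV} proved that both cases are NP-hard, even for $r=1$; see also~\cite{Dan} for binary matrices. Later work has concentrated on approximate solutions and falls into two groups.
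\begin{enumerate}
\item \emph{Approximation algorithms.} For $p\ge1$, a factor $\mathrm{poly}(r\log n)$ can be achieved in polynomial time~\cite{SWZ,CGK}; see~\cite{MW} for better factors. For every fixed $r$, there is a polynomial-time approximation scheme when $0<p<2$~\cite{Ban}, when $p=0$~\cite{CA}, and when $p$ is an even integer~\cite{ABH}. Large inapproximability factors can therefore occur only if $r$ is part of the input.

\item \emph{Hardness of approximation.} For $1<p<2$, Ban et al.~\cite{Ban} excluded every constant factor under the Small Set Expansion Hypothesis. For $p=0$, Cohen-Addad et al.~\cite{CA} proved that a factor $\Omega(\log n)$ is NP-hard. For $p=1$, Song, Woodruff and Zhong~\cite{SWZ} excluded a factor $1+1/\mathrm{polylog}(n)$ under the Exponential Time Hypothesis. The result closest to ours is recent and due to Bhattiprolu~\cite[Theorem~1.1 and Remark~1.1]{Bh}. From a hardness theorem for the distortion of subspaces, he deduces that $\ell_1$-LRA has no polynomial-time $2^{\log^{1-\epsilon}n}$-approximation unless NP is contained in randomized quasipolynomial time.
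\end{enumerate}

All these lower bounds are $n^{o(1)}$, whereas the known upper bounds for general $r$ are powers of $n$. The following example, which serves only as motivation, shows where a polynomial gap can come from.

\begin{example}\label{ex1}
Let $G$ and $H$ be tall random $\{-1,+1\}$ matrices with $c$ columns, let $a,b\in\R$, and look for a small matrix $E$ such that
\[
aG=E\,(aG+bH).
\]
If $a=0$ we can take $E=0$, and if $b=0$ we can take $E=I$. If $a=b=1$, each row of $G$ has to be assembled from the rows of $G+H$, and one expects this to take about $c$ coefficients of size $c^{-1/2}$. Violating the condition ``$a=0$ or $b=0$'' should thus multiply $\|E\|_p^p$ by about $c^{1-p/2}$, and we are free to make $c$ much larger than the number of conditions to be tested.
\end{example}

\subsection{Contribution and outline of the paper}

We prove that $\ell_p$-LRA is hard to approximate within a power of $n$ for every $0\le p<2$. The table compares the factors, and the assumptions under which they are excluded, with the earlier ones. Here $\epsilon>0$ is arbitrary.
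\begin{center}\small
\begin{tabular}{c|l|l}
 & earlier work & this paper \\ \hline
$p=1$ & $2^{\log^{1-\epsilon}n}$, NP $\not\subseteq$ BPTIME$(2^{\mathrm{polylog}})$ \cite{Bh} & $n^{1/129}$, P $\ne$ NP \\
 & & $n^{1/2-\epsilon}$, NP $\not\subseteq$ BPP \\
$p=0$ & $\Omega(\log n)$, P $\neq$ NP \cite{CA} & $n^{1-\epsilon}$, NP $\not\subseteq$ BPP \\
$0<p<2$ & constants if $p>1$, Small Set Expansion \cite{Ban} & $n^{1-p/2-\epsilon}$, NP $\not\subseteq$ BPP
\end{tabular}
\end{center}

In Section~\ref{sec2}, we show that $\ell_p$-LRA can express the search for a small matrix $E$ such that $A-EB$ has a large kernel. In Section~\ref{sec3}, we turn Example~\ref{ex1} into a randomized reduction (Theorem~\ref{th1}). The hardness persists if the rank may be exceeded by $n^{1-\epsilon}$, and the gap is optimal for the promise problem considered (Remark~\ref{remsvd}). In Section~\ref{sec4}, we give a deterministic reduction for $p=1$ (Theorem~\ref{th2}). In Section~\ref{sec5}, we discuss ranks that are small compared with $n$.

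Several ingredients come from elsewhere. Replacing scalars by large blocks whose unwanted interactions are negligible is already the idea behind the Hadamard blocks of~\cite{GV}. The principle that a random normed space has few bounded operators, and its proof by a small-ball estimate and a net, are due to Gluskin~\cite{Gl} and Szarek~\cite{Sz}. Counting sign or zero patterns of polynomials is a classical way to show that random matrices are rigid~\cite{PR,RBG}. Encoding an NP-hard problem by a rank-one matrix in a linear space is also the starting point of the PCP-free reductions in~\cite{BGLR}.

\section{Large kernels and $\ell_p$-LRA}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Semicolons denote vertical stacking. A random sign matrix has independent entries, uniform in $\{-1,+1\}$.

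We reduce from ONE-IN-THREE SAT without negated literals, which is NP-complete~\cite[Problem~LO4]{GJ}. If $-1$ encodes `true', it reads as follows.
\begin{quote}
(1-IN-3) Given linear forms $L_1,\dots,L_s$ in $x=(x_0,\dots,x_{s-1})$, each of the shape $x_i+x_j+x_k-x_0$ with $1\le i<j<k$, is there an $x\in\{-1,+1\}^s$ with $x_0=1$ at which all of them vanish?
\end{quote}
By adding unused variables and repeating clauses, we have made the number of forms equal to the number of coordinates. In the same way, we may assume that $s$ is a power of two and is larger than any given constant. Asymptotic notation refers to $s\to\infty$, and the implied constants may depend on the fixed parameters $p$ and $\epsilon$.

Both reductions first produce matrices $A\in\Z^{m_1\times d}$ and $B\in\Z^{m_2\times d}$, where $d=sc$ and $c$ is a large power of $s$. A solution $x$ of 1-IN-3 will give a small matrix $E$ such that $A-EB$ vanishes on the $c$-dimensional space $\{x\otimes y : y\in\R^c\}$. The next lemma translates this into a statement about low-rank approximation.

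\begin{lemma}\label{lempen}
Let $R\ge\max(1,\|B\|_F)$ be an integer, let $\Lambda=5R^3$, and let
\begin{equation}\label{defM}
M=\begin{pmatrix}\Lambda A&0\\-\Lambda^2B&\Lambda I_{m_2}\end{pmatrix}.
\end{equation}
\begin{enumerate}
\item[(a)] If $\dim\ker(A-EB)\ge k$, then $M-\left(\begin{smallmatrix}0&E\\0&0\end{smallmatrix}\right)$ has rank at most $d+m_2-k$.
\item[(b)] Suppose that $\rank(X)\le d+m_2-k$ and $\|M-X\|_F\le R$, and let $E$ be the upper right block of $M-X$. Then $\|(A-EB)W\|_F\le1$ for some $W\in\R^{d\times k}$ with orthonormal columns.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the kernel contains $(w;\Lambda Bw)$ for every $w\in\ker(A-EB)$.

For (b), write $M-X=\left(\begin{smallmatrix}E_1&E\\E_3&E_4\end{smallmatrix}\right)$. Since $\|E_4\|\le R\le\Lambda/2$, the matrix $T=(I-E_4/\Lambda)^{-1}$ exists, with $\|T\|\le2$ and $\|T-I\|\le2R/\Lambda$. Let $(w;y)\in\ker X$. The second block row gives $y=\Lambda T(B+E_3/\Lambda^2)w$. Hence $w$ determines $y$, and the vectors $w$ that occur form a space of dimension at least $k$. The first block row gives
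\[
(A-EB)w=\left(E_1/\Lambda+E(T-I)B+ETE_3/\Lambda^2\right)w .
\]
The matrix on the right has Frobenius norm at most $R/\Lambda+2R^3/\Lambda+2R^2/\Lambda^2\le1$. It remains to take $k$ orthonormal vectors in that space.
\end{proof}

\section{Random sign matrices, $\ell_p$-LRA and robust PCA}\label{sec3}

Fix $p\in[0,2)$ and $\epsilon\in(0,1)$. Choose an integer $g\ge21/\epsilon$ and put
\[
c=s^g,\qquad d=sc,\qquad h=s^3c,\qquad m=2sh,\qquad \kappa=c^{2-p/2}/s^3 .
\]
Let $(a_k,b_k)$, $1\le k\le 2s$, be the following pairs of linear forms:
\[
(x_i-x_0,\;x_i+x_0)\quad\text{for } 0\le i<s,\qquad (L_j,L_j)\quad\text{for }1\le j\le s .
\]
At a solution of 1-IN-3, at least one form of each pair vanishes. We regard a form $a$ as a row vector; all the forms above have Euclidean norm at most $2$. For $W=(W_0;\dots;W_{s-1})$ with blocks of $c$ rows, we write $a(W)=(a\otimes I_c)W$, which is the result of substituting $W_i$ for $x_i$.

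\begin{lemma}\label{lempair}
Let $\phi$ be the Frobenius norm or the rank. If the instance of 1-IN-3 has no solution, then for every $W$ there is a $k$ such that
\[
\min\big(\phi(a_k(W)),\,\phi(b_k(W))\big)\;\ge\;\tfrac15\max_i\phi(W_i).
\]
\end{lemma}
\begin{proof}
Let $\theta$ be the maximum over $k$ of the left-hand side. There are signs $x_i$, with $x_0=1$, such that $\phi(W_i-x_iW_0)\le\theta$ for all $i$. Some $L_j(x)$ is a nonzero integer, and $L_j(x)W_0$ equals $L_j(W)$ minus three of the matrices $W_i-x_iW_0$. By subadditivity, $\phi(W_0)\le4\theta$, and so $\phi(W_i)\le5\theta$ for all $i$.
\end{proof}

Let $G_k$ and $H_k$, $1\le k\le2s$, be independent $h\times c$ random sign matrices. Define the $m\times d$ matrices $A=(A_1;\dots;A_{2s})$ and $B=(B_1;\dots;B_{2s})$ by
\[
A_k=G_k(a_k\otimes I_c),\qquad B_k=G_k(a_k\otimes I_c)+H_k(b_k\otimes I_c).
\]
If $E\in\R^{m\times m}$ is divided into $h\times h$ blocks $E_{kl}$, the $k$th block row of $(A-EB)W$ is
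\begin{equation}\label{blockrow}
(I-E_{kk})\,G_k\,a_k(W)\;-\;E_{kk}\,H_k\,b_k(W)\;-\;\sum_{l\ne k}E_{kl}B_lW .
\end{equation}
The point is that $E_{kk}$ cannot suppress both $G_k$ and $H_k$:
\begin{equation}\label{half}
\text{one of $E_{kk}$ and $I-E_{kk}$ has at least $h/2$ singular values that are $\ge 1/2$.}
\end{equation}
Indeed, otherwise there would be two subspaces of dimension greater than $h/2$ whose nonzero vectors satisfy $\|E_{kk}v\|<\|v\|/2$ and $\|v-E_{kk}v\|<\|v\|/2$, respectively. A nonzero vector in their intersection would violate the triangle inequality.

For $p>0$, we use two standard facts, in which $\gamma$ and $C$ are positive absolute constants. First, if $T\ne0$ is a matrix, $y$ is a vector and $\xi$ is a random sign vector, then~\cite[Corollary~2.4]{RV}
\begin{equation}\label{smallball}
\Pr\left(\|T\xi-y\|<\tfrac12\|T\|_F\right)\le2\exp\left(-\gamma\|T\|_F^2/\|T\|^2\right).
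\end{equation}
Second, an $h\times c$ random sign matrix with $c\le h$ has spectral norm at most $C\sqrt h$ with probability at least $1-2e^{-h}$~\cite[Theorem~4.4.5]{Ver}.

\begin{lemma}\label{lemp}
Let $0<p<2$ and assume that the instance has no solution. With probability $1-o(1)$, we have $\|(A-EB)W\|_F>1$ for all $E$ with $\|E\|_p^p\le\kappa$ and all $W\in\R^{d\times c/2}$ with orthonormal columns.
\end{lemma}
\begin{proof}
\emph{A fixed pair.} Fix $E$ and $W$. Since $\sum_i\|W_i\|_F^2=c/2$, Lemma~\ref{lempair} gives a $k$ such that $a_k(W)$ and $b_k(W)$ both have squared Frobenius norm at least $c/(50s)$. Their spectral norms are at most $2$. By~\eqref{half}, we can write~\eqref{blockrow} as $PGQ-Y$, where $G$ is $G_k$ or $H_k$, the matrix $Y$ is independent of $G$, the matrix $Q$ is $a_k(W)$ or $b_k(W)$, and $P$ is a fixed matrix with at least $h/2$ singular values that are at least $1/2$.

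Choose $P'$ with $\|P'\|\le2$ such that $P'P$ is an orthogonal projector of rank $h/2$. The linear map $G\mapsto P'PGQ$ has spectral norm at most $2$, and its squared Frobenius norm is $(h/2)\|Q\|_F^2\ge s^2c^2/100$. Conditioning on $Y$ and applying~\eqref{smallball}, we see that $\|P'(PGQ-Y)\|_F\ge sc/20$ except with probability $2\exp(-\gamma s^2c^2/400)$. Therefore
\begin{equation}\label{fixedpair}
\Pr\left(\|(A-EB)W\|_F<sc/40\right)\le2\exp(-\gamma s^2c^2/400).
\end{equation}

\emph{A finite set of pairs.} Let $\tau=c^{-1/2}$, and let $\mathcal E$ be the set of $m\times m$ matrices $E'$ with entries in $\tau\Z$ and $\|E'\|_p^p\le\kappa$. Such a matrix has at most $\kappa\tau^{-p}\le c^2$ nonzero entries, each of absolute value at most $\kappa^{1/p}=s^{O(1)}$. Hence $|\mathcal E|\le\exp(O(c^2\log s))$. Moreover, there is a number $K=s^{O(1)}$, $K\ge1$, such that $\|A-E'B\|\le K$ for all $E'\in\mathcal E$ and all outcomes of the random signs.

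Partition $\R^{d\times c/2}$ into cubes of side $1/(Kd)$. Form a set $\mathcal N$ by choosing one matrix with orthonormal columns from each cube that contains one. Every matrix with orthonormal columns is within Frobenius distance $1/K$ of $\mathcal N$, and $|\mathcal N|\le\exp(O(sc^2\log s))$. By~\eqref{fixedpair}, the second standard fact and a union bound, with probability $1-o(1)$ we have both
\begin{equation}\label{netevent}
\|(A-E'B)W'\|_F\ge sc/40\quad\text{for all }(E',W')\in\mathcal E\times\mathcal N
\end{equation}
and $\|B\|^2\le\sum_k\|B_k\|^2=O(sh)=O(s^4c)$.

\emph{All pairs.} Assume that these two events hold, and let $E$ and $W$ be as in the statement. Round the entries of $E$ towards zero to multiples of $\tau$. This gives $E'\in\mathcal E$ with
\[
\|E-E'\|_F^2\le\sum_{i,j}\min(|E_{ij}|,\tau)^2\le\tau^{2-p}\kappa=c/s^3,
\]
where the sum runs over individual entries. Take $W'\in\mathcal N$ with $\|W-W'\|_F\le1/K$. From
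\[
(A-EB)W=(A-E'B)W'-(E-E')BW-(A-E'B)(W'-W)
\]
and~\eqref{netevent}, we obtain $\|(A-EB)W\|_F\ge sc/40-O(\sqrt s\,c)-1>1$.
\end{proof}

For $p=0$, the entries of the error are unbounded, so neither the net nor the large weight $\Lambda$ is of any use. We replace~\eqref{defM} by
\begin{equation}\label{defM0}
M=\begin{pmatrix}A&0\\-\Gamma B&\Gamma\end{pmatrix},
\end{equation}
where $\Gamma$ is an independent $s^4m\times m$ random sign matrix. We replace the net by the following theorem of R\'onyai, Babai and Ganapathy~\cite{RBG}: for real polynomials $f_1,\dots,f_N$ of degree at most $D$ in $\nu$ variables, the set $\{i: f_i(\theta)=0\}$ takes at most $\binom{ND+\nu}{\nu}\le(ND+1)^\nu$ values as $\theta$ ranges over $\R^\nu$.

\begin{lemma}\label{lemcount}
Let $G$ be a random sign matrix, and let $P(\theta)$, $Q(\theta)$, $Y(\theta)$ be matrices whose entries are fixed polynomials of degree at most $3$ in $\theta\in\R^\nu$. Assume that all four matrices have at most $n\geq 2$ rows and columns, and let $\alpha,\beta$ be positive integers. The probability that some $\theta$ satisfies
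\[
P(\theta)\,G\,Q(\theta)=Y(\theta),\qquad\rank P(\theta)\ge\alpha,\qquad\rank Q(\theta)\ge\beta
\]
is at most $2^{4n-\alpha\beta}\,n^{O(\nu)}$.
\end{lemma}
\begin{proof}
For such a $\theta$, there are invertible submatrices $P(\theta)[I',I]$ and $Q(\theta)[J,J']$ of orders $\alpha$ and $\beta$. Fix one of the at most $2^{4n}$ choices of index sets, and condition on the matrix $G^\circ$ obtained from $G$ by setting the block $G[I,J]$ to zero. The equation implies
\[
P[I',I]\;G[I,J]\;Q[J,J']=(Y-PG^\circ Q)[I',J'] .
\]
By Cramer's rule, $G_{ij}=f_{ij}(\theta)/\Delta(\theta)$ for $(i,j)\in I\times J$. Here $\Delta$ is the product of the two determinants, and $f_{ij}$ and $\Delta$ are polynomials of degree $O(n)$ that do not depend on $G[I,J]$. The sign matrix $G[I,J]$ is thus determined by which of the polynomials $f_{ij}-\Delta$ vanish at $\theta$. This leaves $n^{O(\nu)}$ of its $2^{\alpha\beta}$ equally likely values.
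\end{proof}

\begin{lemma}\label{lem0}
Assume that the instance has no solution, and let $M$ be given by~\eqref{defM0}. With probability $1-o(1)$, every matrix $X$ that differs from $M$ in at most $c^2$ entries satisfies $\dim\ker X<c/2$.
\end{lemma}
\begin{proof}
Suppose that $M-X=\left(\begin{smallmatrix}E_1&E\\E_3&E_4\end{smallmatrix}\right)$ has at most $c^2$ nonzero entries and that $\ker X$ contains $c/2$ independent vectors. Write these vectors as the columns of $(W;BW+Z)$. Then $\rank(W;Z)=c/2$ and
\begin{align}
\Gamma Z&=E_3W+E_4(BW+Z),\label{eqG}\\
(A-EB)W&=E_1W+EZ.\label{eqA}
\end{align}
There are $\exp(O(c^2\log s))$ possible supports for $M-X$. We fix one and bound the probability that a solution exists in each of two cases. All matrices involved have $O(s^8c)=o(c^2)$ rows and columns.

\emph{Case 1: $\rank Z\ge c/s^3$.} Condition on $B$ and apply Lemma~\ref{lemcount} to~\eqref{eqG}, with $P=I$, $G=\Gamma$ and $Q=Z$. The variables are the entries of $W$, those of $Z$, and those of $M-X$ on the support, so $\nu=O(mc)$. We have $\alpha\beta=s^4m\cdot c/s^3=smc$. The probability is therefore $\exp(-\Omega(smc))$.

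\emph{Case 2: $\rank Z<c/s^3$.} Then $\rank W\ge c/4$, so some $W_i$ has rank at least $c/(4s)$. By Lemma~\ref{lempair}, there is a $k$ such that $a_k(W)$ and $b_k(W)$ both have rank at least $c/(20s)$. Write $Z=UV$ with inner dimension $c/s^3$. Take as variables the entries of $W$, $U$, $V$ and those of $M-X$ on the support, so that $\nu=O(sc^2)$.

By~\eqref{blockrow} and~\eqref{half}, the $k$th block row of~\eqref{eqA} has the form $PGQ=Y$, with $G\in\{G_k,H_k\}$, $\rank P\ge h/2$ and $\rank Q\ge c/(20s)$. For each of the $4s$ possible choices of $G$, condition on all the other random matrices. The entries of $P$, $Q$ and $Y$ are then fixed polynomials of degree at most $3$, and Lemma~\ref{lemcount} applies with $\alpha\beta\ge s^2c^2/40$. The total probability is $\exp(-\Omega(s^2c^2))$.

Both bounds remain $o(1)$ after summation over the supports.
\end{proof}

\begin{theorem}\label{th1}
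Let $p\in[0,2)$ and $\epsilon\in(0,1)$. There is a randomized polynomial-time algorithm that maps an instance of 1-IN-3 to a rank $r$ and a matrix $M\in\Z^{n\times n}$, with entries bounded by a polynomial in $n$, such that the following hold.
\begin{enumerate}
\item[(a)] If the instance has a solution, there is always a diagonal $\{0,1\}$ matrix $D$ with $\rank(M-D)\le r$. In particular, the optimal value of~\eqref{lra} is at most $n$.
\item[(b)] If it has none, then with probability $1-o(1)$ every real matrix $X$ of rank at most $r+n^{1-\epsilon}$ satisfies $\|M-X\|_p^p>n^{2-p/2-\epsilon}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $p>0$, take $M$ as in~\eqref{defM} with an integer $R=s^{O(1)}$ that is at least $\|B\|_F$ and $\kappa^{1/p}$. For $p=0$, take $M$ as in~\eqref{defM0}. Let $r=d+m-c$, and let $n$ be the number of rows of $M$, so that $c\le n\le s^9c$. The output is obtained by exchanging the two block columns of $M$ and appending zero columns to make it square.

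Let $x$ be a solution. Let $E$ be block diagonal, with $E_{kk}=0$ if $a_k(x)=0$, and $E_{kk}=I$ otherwise, in which case $b_k(x)=0$. By~\eqref{blockrow}, $(A-EB)(x\otimes I_c)=0$. Hence $M-\left(\begin{smallmatrix}0&E\\0&0\end{smallmatrix}\right)$ has rank at most $r$. For $p>0$ this is Lemma~\ref{lempen}(a), and for $p=0$ the kernel contains $(w;Bw)$ for all $w=x\otimes y$. After the exchange of block columns, the error is diagonal. This proves (a).

Now suppose that there is no solution. With probability $1-o(1)$, every $X$ of rank at most $r+c/2$ satisfies $\|M-X\|_p^p>\kappa$. For $p=0$, this follows from Lemma~\ref{lem0}. For $p>0$, the inequality $\|M-X\|_p^p\le\kappa$ would give $\|M-X\|_F\le\kappa^{1/p}\le R$, and Lemma~\ref{lempen}(b) would produce a pair $(E,W)$ excluded by Lemma~\ref{lemp}. Finally, $s^{21}\le n^{\epsilon}$ by the choice of $g$, so
\[
c/2\ge n/s^{10}\ge n^{1-\epsilon}\qquad\text{and}\qquad\kappa\ge n^{2-p/2}/s^{21}\ge n^{2-p/2-\epsilon}. \qedhere
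\]
\end{proof}

\begin{corollary}\label{cor1}
Let $p\in[0,2)$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $\ell_p$-LRA within a factor $n^{1-p/2-\epsilon}$, even if it may return a matrix of rank $r+n^{1-\epsilon}$. The factor is $n^{1/2-\epsilon}$ for $\ell_1$-LRA and $n^{1-\epsilon}$ for $\ell_0$-LRA.
\end{corollary}

\begin{corollary}
Under randomized reductions, it is NP-hard to distinguish the $n\times n$ real matrices whose rank can be lowered to $r$ by changing $n$ entries from those that require more than $n^{2-\epsilon}$ changes.
\end{corollary}

\begin{remark}[Optimality of the exponent]\label{remsvd}
If $M$ satisfies the conclusion of Theorem~\ref{th1}(a), its rank-$r$ truncated SVD $X$ satisfies $\|M-X\|_F^2\le\|D\|_F^2\le n$. By H\"older's inequality (trivially for $p=0$),
\[
\|M-X\|_p^p\le(n^2)^{1-p/2}\,n^{p/2}=n^{2-p/2}.
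\]
For such inputs, the SVD thus guarantees the error $n^{2-p/2}$, and no efficient algorithm guarantees $n^{2-p/2-\epsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{remark}

\section{A deterministic reduction for $\ell_1$-LRA}\label{sec4}

In Section~\ref{sec3}, independence prevented the rows of $B$ that belong to one test from being useful in another. We now obtain a similar separation with explicit matrices, but only for a constant number of tests (Lemmas~\ref{lemframe} and~\ref{lemsep}). We then show that nine tests suffice. Eight of them force the kernel to be close to a space $x\otimes\R^c$, and the ninth forces $x$ to be close to a multiple of a solution (Lemmas~\ref{lemprod} and~\ref{lemdecode}). In this section,
\[
u=s^{2200},\qquad c=u^{64}=2^\ell,\qquad d=sc,\qquad h=c^2 .
\]
We have not tried to optimize the exponents.

Let $D\ge2$ be a power of two. As in the usual construction of four-wise independent signs~\cite{ABI}, consider the $D^2$ vectors $v\in\{-1,+1\}^D$ given by
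\[
v_z=(-1)^{\mathrm{Tr}(\alpha z+\beta z^3)},\qquad z\in\mathbb F_D,
\]
where $\alpha,\beta\in\mathbb F_D$ and $\mathrm{Tr}$ is the trace to $\mathbb F_2$. For $D=1$, take the single vector $v=1$. A uniformly chosen $v$ has the same second and fourth moments as a random sign vector. Indeed, if $z_1+z_2+z_3+z_4=0$, then $\sum_i z_i^3=(z_1+z_2)(z_1+z_3)(z_2+z_3)$, which vanishes only if the $z_i$ are equal in pairs.

For $0\le t\le8$, let $D_t=u^{8t}$, and divide the coordinates of $\R^c$ into $c/D_t$ consecutive blocks of length $D_t$. For each block and each of the $D_t^2$ vectors $v$, form the unit vector that equals $v/\sqrt{D_t}$ on the block and is zero elsewhere. Let $F_t$ be the $h\times c$ matrix whose rows are these vectors, each repeated $c/D_t$ times. We write $f\in F_t$ if $f^T$ is a row of $F_t$. A uniformly chosen $f\in F_t$ satisfies $\Ex\,ff^T=I/c$. With the weights $\lambda_t=u^{40-t}$, the matrices $\lambda_tF_t$ have integer entries.

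\begin{lemma}\label{lemframe}
For $t'\ne t$ and every $S\in\R^{c\times c}$,
\[
\frac{\lambda_{t'}}{\lambda_t}\;\Ex_{f\in F_t}\,\max_{f'\in F_{t'}}|f'^TSf|\;\le\;\frac{2\|S\|}{u}.
\]
\end{lemma}
\begin{proof}
We may assume that $\|S\|=1$. If $t'>t$, the maximum is at most $1$ and $\lambda_{t'}/\lambda_t\le1/u$.

Let $t'<t$, and condition on the block $J$ that supports $f$. For a block $I$ of length $D_{t'}$, we have $\|(Sf)_I\|^2=v^TQ_Iv$, where $Q_I=S[I,J]^TS[I,J]/D_t$. These matrices are positive semidefinite, with $\tr Q_I\le D_{t'}/D_t$ and $\sum_I\tr Q_I\le1$. By the fourth-moment property,
\[
\Ex(v^TQ_Iv)^2\le(\tr Q_I)^2+2\|Q_I\|_F^2\le3(\tr Q_I)^2 .
\]
Each $f'$ is a unit vector supported on one block $I$, so
\[
\Ex\max_{f'}|f'^TSf|^4\le\sum_I\Ex\|(Sf)_I\|^4\le3D_{t'}/D_t=3u^{-8(t-t')} .
\]
The expectation in the statement is therefore at most $2u^{-2(t-t')}$, while $\lambda_{t'}/\lambda_t=u^{t-t'}$.
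\end{proof}

We now describe the tests. Test $t$ consists of two lists $\cA_t$ and $\cB_t$ of linear maps of $w=(w_0;\dots;w_{s-1})\in\R^d$, where $w_i\in\R^c$.

\paragraph{Tests 0 to 7.} Index the coordinates of $\R^c$ by strings of $\ell$ bits, with positions numbered modulo $\ell$. Define four symmetric orthogonal matrices by their action on the standard basis:
\begin{itemize}
\item $R_0$ flips the bit in position $0$;
\item $R_1$ multiplies a basis vector by $-1$ if its bit in position $0$ is $1$;
\item $R_2$ and $R_3$ permute the positions by $i\mapsto-i$ and $i\mapsto1-i$, respectively.
\end{itemize}
Let $N_0,\dots,N_7$ be the eight matrices $I\pm R_j$. For $t\le7$, the list $\cA_t$ consists of the $s$ maps $w\mapsto N_tw_i$, and $\cB_t$ consists of the single map $w\mapsto N_tw_0$.

\paragraph{Test 8.} Split each $w_i$ as $(w_{i0};\dots;w_{i,s-1})$ with $w_{ij}\in\R^{c/s}$. The list $\cA_8$ consists of the maps
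\begin{equation}\label{test8}
w_{ij}-w_{ji}\ \ (i<j),\qquad w_{ii}-w_{00}\ \ (i\ge1),\qquad L_k(w_{00},w_{10},\dots,w_{s-1,0})\ \ (1\le k\le s),
\end{equation}
and $\cB_8$ consists of the $s-1$ maps $w_{0i}-w_{i0}$ with $i\ge1$. We pad the values of these maps with zeros so that they lie in $\R^c$.

\medskip
All the maps are now integer $c\times d$ matrices of spectral norm at most $2$. We have $|\cA_8|\le s^2$, $\sum_t|\cA_t|\le2s^2$ and $\sum_t|\cB_t|\le2s$. Let $A$ be obtained by stacking the blocks $\lambda_tF_ta$ for all $t$ and all $a\in\cA_t$. Let $B$ be obtained in the same way from the blocks $\lambda_tF_tb$ with $b\in\cB_t$.

\begin{lemma}\label{lemyes}
If $x$ is a solution of 1-IN-3, there is a matrix $E$ with $\|E\|_1\le3s^2h$ and $(A-EB)(x\otimes I_c)=0$.
\end{lemma}
\begin{proof}
Let $w=x\otimes y$. For $t\le7$, we have $N_tw_i=x_iN_tw_0$. For $t=8$, write $y=(y_0;\dots;y_{s-1})$, so that $w_{ij}=x_iy_j$, and let $b_i=w_{0i}-w_{i0}=y_i-x_iy_0$, with $b_0=0$. The three expressions in~\eqref{test8} are equal to $x_ib_j-x_jb_i$, to $x_ib_i$ and to $0$.

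Thus, on $x\otimes\R^c$, each member of $\cA_t$ is a signed sum of members of $\cB_t$, with one term if $t\le7$ and at most two if $t=8$. Put $\pm I_h$ in the corresponding blocks of $E$. Then $\|E\|_1\le(8s+2s^2)h\le3s^2h$.
\end{proof}

For the converse, we assume in the next three lemmas that there are a matrix $E$ and a matrix $W\in\R^{d\times c}$ with orthonormal columns such that
\begin{equation}\label{hyp}
\|E\|_1\le hu/s^{14}\qquad\text{and}\qquad\|(A-EB)W\|_F\le1 .
\end{equation}
Let $\cW$ be the range of $W$, let $\Pi=WW^T$, and let $\delta=20/s^6$. Define
\[
\cW_t=\{w\in\cW: bw=0\text{ for all }b\in\cB_t\},
\]
and let the columns of $Q_t$ be an orthonormal basis of $\cW_t$.

\begin{lemma}\label{lemsep}
For every $t$ and every $a\in\cA_t$, we have $\|aQ_t\|_F^2\le\delta c$.
\end{lemma}
\begin{proof}
For $f\in F_t$, let $z_f=Q_t^Ta^Tf$. Then $\|z_f\|\le2$ and $\Ex\|z_f\|^2=\|aQ_t\|_F^2/c$. Let $e_f$ be the row of $E$ indexed by $(t,a,f)$. The corresponding row of $(A-EB)Q_t$ is
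\[
\lambda_tz_f^T-\sum_{t'\ne t}\ \sum_{b\in\cB_{t'}}\ \sum_{f'\in F_{t'}}e_f(t',b,f')\,\lambda_{t'}f'^TbQ_t ,
\]
because the terms with $t'=t$ vanish by the definition of $\cW_t$. By~\eqref{hyp}, this row has norm at most $1$. Multiplying it by $z_f/\lambda_t$, we get $\|z_f\|^2\le2/\lambda_t+\|e_f\|_1\,\xi_f$, where
\[
\xi_f=\sum_{t'\ne t}\ \sum_{b\in\cB_{t'}}\frac{\lambda_{t'}}{\lambda_t}\max_{f'\in F_{t'}}\left|f'^T\,bQ_tQ_t^Ta^T\,f\right| .
\]
The matrices $bQ_tQ_t^Ta^T$ do not depend on $f$ and have norm at most $4$, and there are at most $2s$ of them. Lemma~\ref{lemframe} gives $\Ex\,\xi_f\le16s/u$.

By~\eqref{hyp}, at most a fraction $s^{-7}$ of the $h$ rows $f$ have $\|e_f\|_1>u/s^7$. For these rows we use $\|z_f\|^2\le4$. Altogether,
\[
\Ex\|z_f\|^2\le\frac4{s^7}+\frac2{\lambda_t}+\frac u{s^7}\cdot\frac{16s}u\le\frac{20}{s^6}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lemprod}
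There is a unit vector $x\in\R^s$ such that the projector $P=xx^T\otimes I_c$ satisfies $\|(I-P)\Pi\|_F^2\le s^2\delta c$.
\end{lemma}
\begin{proof}
We first show that $\Pi$ almost commutes with $\tilde R=I_s\otimes R_j$, for each $j$. Let $Q_+$ and $Q_-$ be the matrices $Q_t$ of the tests with $N_t=I-R_j$ and $N_t=I+R_j$, and let $k_+$ and $k_-$ be their numbers of columns. Since $\dim\cW_t\ge c-\rank N_t$ and $\rank(I-R_j)+\rank(I+R_j)=c$, we have $k_++k_-\ge c$. Summing Lemma~\ref{lemsep} over $\cA_t$ gives
\[
2k_\pm\mp2\tr(\tilde RQ_\pm Q_\pm^T)=\|(I\mp\tilde R)Q_\pm\|_F^2\le s\delta c .
\]
Hence $T=Q_+Q_+^T-Q_-Q_-^T$ satisfies $\tr(\tilde RT)\ge(1-s\delta)c$. As a difference of two orthogonal projectors, $T$ has spectral norm at most $1$. Also $T=\Pi T\Pi$, so $\|T\|_F\le\sqrt c$. By the Cauchy--Schwarz inequality, $\|\Pi\tilde R\Pi\|_F\ge(1-s\delta)\sqrt c$, and therefore
\begin{equation}\label{commute}
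\|\tilde R\Pi\tilde R-\Pi\|_F^2=2c-2\|\Pi\tilde R\Pi\|_F^2\le4s\delta c .
\end{equation}

Next we average over the real Pauli matrices, a standard device in quantum information; see, e.g.,~\cite{AMTW}. Let $U$ be uniformly distributed over the $4^\ell$ Kronecker products of $\ell$ factors taken from
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Then $\Ex\,UYU^T=(\tr Y/c)I$ for all $Y\in\R^{c\times c}$. This is a direct computation for one factor, and it extends to Kronecker products and then to all $Y$ by linearity.

The matrix $R_3R_2$ shifts the positions cyclically by one. Consequently, each $U$ can be written as $\prod_{i=1}^{\ell}(R_0^{\alpha_i}R_1^{\beta_i}R_3R_2)$ with $\alpha_i,\beta_i\in\{0,1\}$, which is a product of at most $4\ell$ of the matrices $R_j$. By~\eqref{commute} and the triangle inequality,
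\[
\|(I_s\otimes U)\Pi(I_s\otimes U)^T-\Pi\|_F\le8\ell\sqrt{s\delta c}.
\]
The average of $(I_s\otimes U)\Pi(I_s\otimes U)^T$ is $\rho\otimes I_c$, where $\rho_{ij}$ is the trace of the $(i,j)$ block of $\Pi$ divided by $c$. The matrix $\rho$ is positive semidefinite with trace $1$, and $\tr(\Pi(\rho\otimes I_c))=c\|\rho\|_F^2$. Since $\ell=O(\log s)$, we obtain
\[
c\,(1-\|\rho\|_F^2)=\|\Pi-\rho\otimes I_c\|_F^2\le64\ell^2s\delta c\le s^2\delta c .
\]
Let $x$ be a unit eigenvector for the largest eigenvalue of $\rho$. This eigenvalue is at least $\|\rho\|_F^2$, so
\[
\|(I-P)\Pi\|_F^2=c-\tr(P\Pi)=c\,(1-x^T\rho x)\le s^2\delta c. \qedhere
\]
\end{proof}

\begin{lemma}\label{lemdecode}
The instance of 1-IN-3 has a solution.
\end{lemma}
\begin{proof}
The list $\cB_8$ imposes $(s-1)c/s$ linear equations, so $Q_8$ has at least $c/s$ columns. By Lemmas~\ref{lemsep} and~\ref{lemprod},
\[
\|(I-P)Q_8\|_F^2+\sum_{a\in\cA_8}\|aQ_8\|_F^2\le2s^2\delta c .
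\]
Let $\zeta=\sqrt{2s^3\delta}=\sqrt{40/s^3}$. Some column $w$ of $Q_8$ satisfies $\|w-Pw\|\le\zeta$ and $\|aw\|\le\zeta$ for all $a\in\cA_8$. Write $Pw=x\otimes y$ with $y=(y_0;\dots;y_{s-1})$. Then $\|y\|\ge1/2$, and $\|a(x\otimes y)\|\le3\zeta$ for all $a\in\cA_8$.

Let $e$ be the unit vector in the direction of the longest $y_j$. The rank-one $s\times s$ matrix with entries $x_i\,e^Ty_j$ has an entry of absolute value at least $1/(2s)$. Rescale it to a matrix $Z$ with $\max_{i,j}|Z_{ij}|=1$ and $Z_{00}\ge0$. With $\theta=6s\zeta=O(s^{-1/2})$, the maps~\eqref{test8} give
\[
|Z_{ij}-Z_{ji}|\le\theta,\qquad|Z_{ii}-Z_{00}|\le\theta,\qquad|L_k(Z_{00},\dots,Z_{s-1,0})|\le\theta
\]
for all $i,j,k$. Because $Z$ has rank one, $Z_{ij}Z_{ji}=Z_{ii}Z_{jj}$, and so $|Z_{ij}^2-Z_{00}^2|\le3\theta$ for all $i,j$. One entry has absolute value $1$, hence every entry satisfies $|Z_{ij}|\ge Z_{ij}^2\ge1-6\theta$.

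Let $\sigma_i$ be the sign of $Z_{i0}$. Then $\sigma_0=1$ and $|L_k(\sigma)|\le\theta+4\cdot6\theta<1$. Since $L_k(\sigma)$ is an integer, it is zero for every $k$.
\end{proof}

\begin{theorem}\label{th2}
It is NP-hard to approximate $\ell_1$-LRA of an $n\times n$ matrix within a factor $n^{1/129}$, even if the entries are integers bounded by a polynomial in $n$.
\end{theorem}
\begin{proof}
The matrices $A$ and $B$ can be computed in time polynomial in $s$. Build $M$ by~\eqref{defM}, with an integer $R=s^{O(1)}$ that is at least $\|B\|_F$ and $hu$. Let $r=d+m_2-c$, where $m_2$ is the number of rows of $B$. The matrix $M$ has at most $n=3s^2h$ rows and columns, and we output it padded with zeros to size $n\times n$.

If the instance has a solution, the optimal value is at most $3s^2h$, by Lemmas~\ref{lemyes} and~\ref{lempen}(a). Conversely, suppose that $\rank(X)\le r$ and $\|M-X\|_1\le hu/s^{14}$. Then $\|M-X\|_F\le R$, so Lemma~\ref{lempen}(b) yields~\eqref{hyp}, and the instance has a solution by Lemma~\ref{lemdecode}.

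The ratio of the two thresholds is $u/(3s^{16})\ge s^{2183}$. Since $n=3s^2u^{128}\le s^{281603}$ and $129\cdot2183=281607$, this ratio exceeds $n^{1/129}$.
\end{proof}

\section{Lower-rank matrix approximations}\label{sec5}

The ranks in our constructions are close to $n$ on a logarithmic scale. However, $r\le n$, so Theorem~\ref{th2} and Corollary~\ref{cor1} also exclude the factors $r^{1/129}$ and $r^{1-p/2-\epsilon}$, respectively. In this form, they are not affected by appending polynomially many zero rows and columns. They therefore remain valid under the restriction $r\le n^\alpha$, for any fixed $\alpha>0$.

In particular, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm for $\ell_1$-LRA has a ratio $r^{o(1)}\,\mathrm{polylog}(n)$. The same holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A polynomial dependence on $r$, as in the guarantees of~\cite{SWZ,CGK}, is thus unavoidable for algorithms that return a matrix of rank $r$.

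\section{Conclusion and Future Work}

We have established the following results, with the rank as part of the input.
\begin{itemize}
\item Approximating $\ell_1$-LRA within a polynomial factor is NP-hard (Theorem~\ref{th2}).
\item For every $0\le p<2$, the factor $n^{1-p/2-\epsilon}$ is NP-hard under randomized reductions, even with an additive slack of $n^{1-\epsilon}$ in the rank (Theorem~\ref{th1}). This includes robust PCA.
\item For sums of a rank-$r$ matrix and a diagonal $\{0,1\}$ matrix, the truncated SVD attains the best error exponent that can be guaranteed efficiently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Remark~\ref{remsvd}).
\end{itemize}

Several questions remain. For general inputs, the SVD approximates $\ell_1$-LRA within a factor $n$, and we do not know where the true exponent lies between $1/2$ and $1$. Our deterministic reduction has a small exponent and covers only $p=1$; explicit substitutes for the random matrices of Section~\ref{sec3} would remove both limitations. Finally, the gap in Example~\ref{ex1} comes from sparse errors being cheaper than dense errors of the same Frobenius norm. This fails for $p>2$, and our method gives no information in that range.

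\end{document}
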